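\documentclass[letterpaper,11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ftype}{\mathsf{f}}
\newcommand{\mtype}{\mathsf{m}}
\newcommand{\votes}{\mathsf{votes}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Apportionment with Parity Constraints by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
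The biproportional parity mechanism of Mathieu and Verdugo fills a house in two steps. A divisor method fixes the seats of each party, and a biproportional rounding splits them between two types of candidates so that the types are balanced. Their main theorem states that the mechanism is valid, exact, scale invariant and monotone, provided that there are enough candidates and that the first signpost of the second rounding is positive.

We give a short proof from the definitions, with no linear programming, network flows or cycle criterion. Every seat has an explicit score, and a biproportional solution gives the highest-scoring seats to the first type. One lemma about sorted lists, applied once in each step, yields monotonicity.

Read literally, the original statement fails in some degenerate cases, which we exhibit. We therefore keep the lower rounding inequality when a party runs out of candidates of a type, and we ask for monotonicity only when the new instance is feasible. We then prove the theorem wherever biproportional solutions exist, in particular when every party has votes for both types. Where they do not exist, sorting completes the mechanism and all four properties still hold.
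\end{abstract}

\section{Introduction}

Can a candidate lose a seat by winning more votes? The question is delicate when a house must be both proportional between parties and balanced between two types of candidates, such as women and men. Mathieu and Verdugo~\cite{MV} studied a mechanism for this problem that first apportions the seats to the parties, and then divides them between the types by the biproportional method of Balinski and Demange~\cite{BDalg,BDax}. An extra vote may change the vote matrix and both of its marginals at once. Their main theorem~\cite[Theorem 3]{MV} says that the mechanism is nevertheless monotone, and that it is also valid, exact and scale invariant. It assumes a supply condition on the candidates, and a biproportional rounding rule $\delta$ with $\delta(1)>0$. In this work we give a simpler proof.

\subsection{A Proof by Sorting}

The proof in~\cite{MV} has four ingredients. Feasibility comes from total unimodularity and linear programming duality. The multipliers come from the dual of a minimum cost flow problem. Exactness and monotonicity rest on a cycle criterion quoted from~\cite{Puk}. The party level uses population monotonicity, house monotonicity and uniformity of divisor methods.

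We replace all four by one observation. If a party has $\calJ_i$ seats, and $\calP_{i\ftype}$ and $\calP_{i\mtype}$ votes for the two types, give its $k$-th seat the score
\[
\frac{\calP_{i\ftype}}{\calP_{i\mtype}}\cdot\frac{\delta(\calJ_i+1-k)}{\delta(k)}.
\]
A biproportional solution assigns to type $\ftype$ the seats of highest score in the whole house. When a candidate of type $\ftype$ gains votes, the scores of that candidate's party can only rise and the other scores can only fall, which gives monotonicity. The proof is in Section~\ref{sec:sorting}, and it invokes no outside result.

\subsection{Scope of the Result}

The statement in~\cite{MV} needs three qualifications. Section~\ref{sec:degenerate} gives a counterexample to the literal statement for each of them.

First, when all the candidates of some party and type are elected, we keep the lower rounding inequality for that entry. The flow formulation and the proofs in~\cite{MV} do the same, although the printed definition omits it. Second, monotonicity asks for an outcome after the vote increase, so we require it only when the new instance is feasible. Third, a biproportional solution may fail to exist when some party has no votes for one type. We prove the theorem for the original mechanism wherever these solutions exist. We also prove it on all instances with the supply condition for a mechanism that differs only by providing an answer where they do not.

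\subsection{Literature Overview}

The model, the mechanism and the theorem are due to Mathieu and Verdugo~\cite{MV}, and so is the plan of treating monotonicity first between parties and then between types. Our numbering and comparisons refer to the arXiv version of their paper. The description of a divisor method by its largest quotients is classical~\cite{BY,Puk}, and it underlies the selection algorithms of Cheng and Eppstein~\cite{CE} and of Reitzig and Wild~\cite{RW}.

The existence of biproportional matrices is due to Balinski and Demange~\cite{BDalg,BDax}. Rote and Zachariasen~\cite{RZ} and Gaffke and Pukelsheim~\cite{GP} obtain these matrices by separable convex optimization, and Cembrano et al.~\cite{CCDV} treat more dimensions and bounds on the entries. Our scores have close relatives in this literature. Their negative logarithms are the marginal costs of the convex objective once one column is eliminated, and selection by marginal cost is the standard method for resource allocation problems~\cite{IK}. Comparing a selected score with an unselected one gives the four-entry inequality of~\cite{Puk}, quoted as~\cite[Theorem 4]{MV}. The contribution here is to derive the sorted description directly and to base the whole theorem on it. We are not aware of an earlier proof along these lines.

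\section{Preliminaries}

Throughout, $z/0=\infty$ for $z>0$. The house size $h$ is a positive integer, the parties are indexed by $[n]$, and the two types are $\ftype$ and $\mtype$.

\subsection{Signpost Sequences and Divisor Methods}

A {\it signpost sequence} $\gamma$ has $\gamma(0)=0$ and $k-1\le\gamma(k)\le k$ for $k\ge1$, and there are no $a,b\ge 1$ with both $\gamma(a)=a$ and $\gamma(b+1)=b$. Hence $\gamma$ is non-decreasing, and since $a/\gamma(a)\ge 1\ge b/\gamma(b+1)$,
\begin{equation}\label{eq:strict}
\frac{a}{\gamma(a)}>\frac{b}{\gamma(b+1)}\qquad\text{for all integers }a,b\ge1.
\end{equation}
A real $z>0$ {\it rounds to} the integer $k\ge 0$ if $\gamma(k)\le z\le\gamma(k+1)$, and zero rounds only to zero. For a vector $\calQ$ of party votes, the {\it divisor method} returns the set $\calA_\gamma(\calQ,h)$ of integer vectors $\calJ$ with sum $h$ such that, for some $\tau\in(0,\infty)$, each $\calQ_i/\tau$ rounds to $\calJ_i$.

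\subsection{Instances and Axioms}

An {\it instance} $\calI$ consists of $h$ and a finite set $\calC$ of candidates. Each candidate $c$ has a party, a type and a number $\votes(c)\ge 0$. The instance includes a strict ranking of $\calC$ in which more votes always mean a better rank. Let $\calC_i^t$ be the set of candidates of party $i$ and type $t$, let $\calP_{it}$ be their total number of votes, and let $\calQ_i=\calP_{i\ftype}+\calP_{i\mtype}$. The {\it supply condition} requires $|\calC_i^t|\ge\lceil h/2\rceil$ for all $i$ and $t$.

An allocation $\calE:\calC\to\{0,1\}$ is {\it feasible} if its vector of party totals lies in $\calA_\gamma(\calQ,h)$ and its two type totals differ by $h\bmod 2$. We write $\calX(\calI,\gamma)$ for the set of feasible allocations. The instance $\alpha\calI$ has all votes multiplied by $\alpha>0$ and the same ranking. A {\it voting increment} of $\calI$ in $c$ is an instance in which $c$ has strictly more votes, while the house size, the candidates and all other votes are unchanged.

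\begin{definition}
A set-valued mechanism $\calM$ is $\gamma$-satisfactory over a class of instances if the following hold for all instances $\calI,\calG$ in the class.
\begin{itemize}
\item {\bf Validity.} $\calM(\calI,\gamma)\subseteq\calX(\calI,\gamma)$, and $\calM(\calI,\gamma)\neq\emptyset$ whenever $\calX(\calI,\gamma)\ne\emptyset$.
\item {\bf Exactness.} If $\votes\in\calX(\calI,\gamma)$, then $\calM(\calI,\gamma)=\{\votes\}$.
\item {\bf Scaling.} $\calM(\alpha\calI,\gamma)=\calM(\calI,\gamma)$ for every $\alpha>0$.
\item {\bf Monotonicity.} If $\calG$ is a voting increment of $\calI$ in $c$ and $\calX(\calG,\gamma)\neq\emptyset$, then for every $\calE\in\calM(\calI,\gamma)$ there is $\calE'\in\calM(\calG,\gamma)$ with $\calE'(c)\ge\calE(c)$.
\end{itemize}
\end{definition}

\subsection{The Biproportional Parity Mechanism}\label{sec:mechanism}

Fix a second signpost sequence $\delta$ with $\delta(1)>0$, and let $\calI$ satisfy the supply condition. The {\it parity marginal} $\phi=(\phi_\ftype,\phi_\mtype)$ gives $\lceil h/2\rceil$ seats to the type with more votes and $\lfloor h/2\rfloor$ to the other. Ties are resolved by a rule that is invariant under scaling.

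For $\calJ\in\calA_\gamma(\calQ,h)$, the set $\calB_\delta(\calI,\calJ)$ of {\it biproportional solutions} consists of the non-negative integer matrices $x$ with row sums $\calJ$ and column sums $\phi$ that admit positive multipliers $\lambda_i,\mu_t$ with
\begin{equation}\label{eq:biprop}
\delta(x_{it})\le\calP_{it}\lambda_i\mu_t\le\delta(x_{it}+1)\qquad\text{for all }i\text{ and }t.
\end{equation}
Any non-negative integer matrix with these marginals has $x_{it}\le\phi_t\le|\calC_i^t|$, so it defines an allocation $\calE_x$ that elects the $x_{it}$ best ranked candidates of each $\calC_i^t$. The {\it biproportional parity mechanism} is
\[
\calM^B_\delta(\calI,\gamma)=\{\calE_x:\ \calJ\in\calA_\gamma(\calQ,h),\ x\in\calB_\delta(\calI,\calJ)\}.
\]
We call $\calI$ {\it solvable} if $\calB_\delta(\calI,\calJ)\ne\emptyset$ for every $\calJ\in\calA_\gamma(\calQ,h)$.

The capacitated formulation in~\cite{MV} waives the right-hand inequality of~\eqref{eq:biprop} when $x_{it}=|\calC_i^t|$. This yields the same matrices. Indeed, in that case $x_{it}=\phi_t$ and the rest of column $t$ is zero, so we can decrease $\mu_t$ until the waived inequality holds, without breaking any other.

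\section{The Mechanism as a Sorting Procedure}\label{sec:sorting}

Suppose that each party $i$ has a finite, possibly empty, list $w_i(1)\ge w_i(2)\ge\cdots$ of entries in $[0,\infty]$. A {\it cut of size $r$} is a vector $a$ with sum $r$ that selects the first $a_i$ entries of each list $i$, in such a way that some {\it threshold} $\tau\in[0,\infty]$ is at most every selected entry and at least every unselected one. The cut is {\it proper} if it has a threshold in $(0,\infty)$. We use three immediate facts.
\begin{enumerate}[label=(S\arabic*)]
\item\label{s:exist} Cuts exist for every size $r$ up to the number of entries. Sort all entries from largest to smallest, keeping each list in order, and select the first $r$.
\item\label{s:proper} A cut of size $r$ selects the $r$ largest values. So it is proper if and only if at least $r$ entries are positive and at most $r$ are infinite. In particular, either all cuts of size $r$ are proper or none is.
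\item\label{s:unique} If every selected entry is strictly larger than every unselected one, there is no other cut of that size.
\end{enumerate}

\subsection{Description of the Sorting Mechanism}

Each step of the mechanism has its own lists. The {\it quotient list} of party $i$ is empty if $\calQ_i=0$, and otherwise it is
\[
q_i(k)=\calQ_i/\gamma(k),\qquad 1\le k\le h+1.
\]
Given $\calJ\in\calA_\gamma(\calQ,h)$, the {\it score list} of party $i$ is
\begin{equation}\label{eq:score}
s_i(k)=\frac{\calP_{i\ftype}}{\calP_{i\mtype}}\cdot\frac{\delta(\calJ_i+1-k)}{\delta(k)},\qquad 1\le k\le\calJ_i.
\end{equation}
The first factor is well defined in $[0,\infty]$, because a party with a seat has votes. The second is positive, finite and non-increasing in $k$. There are $h$ scores in total.

The {\it sorting mechanism} $\calM^S_\delta$ takes any $\calJ\in\calA_\gamma(\calQ,h)$ and any cut $a$ of size $\phi_\ftype$ of the score lists. It forms the matrix $x$ with columns $a$ and $\calJ-a$ and returns $\calE_x$. Exchanging the names of the types reverses each score list and inverts its entries, which turns the cut $a$ into the cut $\calJ-a$. The two types therefore play symmetric roles.

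\begin{theorem}\label{thm:main}
Let $\gamma$ and $\delta$ be signpost sequences with $\delta(1)>0$, and let $\calW$ be the class of instances satisfying the supply condition.
\begin{enumerate}[label=(\alph*)]
\item $\calM^B_\delta$ is $\gamma$-satisfactory over the solvable instances of $\calW$, which include all those with $\calP$ strictly positive. It satisfies exactness and scaling over the whole of $\calW$.
\item $\calM^S_\delta$ is $\gamma$-satisfactory over the whole of $\calW$. For each $\calJ\in\calA_\gamma(\calQ,h)$ with $\calB_\delta(\calI,\calJ)\neq\emptyset$, it returns the same allocations as $\calM^B_\delta$.
\end{enumerate}
\end{theorem}

The proof needs two lemmas. The first shows that both steps of $\calM_\delta^B$ are cuts.

\begin{lemma}\label{lem:cuts}
Let $\calI\in\calW$.
\begin{enumerate}[label=(\alph*)]
\item $\calA_\gamma(\calQ,h)$ is the set of proper cuts of size $h$ of the quotient lists.
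\item For $\calJ\in\calA_\gamma(\calQ,h)$, a non-negative integer matrix $x$ with marginals $\calJ$ and $\phi$ lies in $\calB_\delta(\calI,\calJ)$ if and only if its column $\ftype$ is a proper cut of the score lists.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\calQ_i>0$, the inequalities $\gamma(\calJ_i)\le\calQ_i/\tau\le\gamma(\calJ_i+1)$ say that $\tau$ separates the first $\calJ_i$ quotients of party $i$ from the others. This proves (a).

For (b), we may normalize the column multipliers to $\mu_\ftype=1$ and $\mu_\mtype=\tau\in(0,\infty)$. Once $\tau$ is fixed, the rows of~\eqref{eq:biprop} are independent. A row with $\calJ_i=0$ is satisfied by any small $\lambda_i$. For any other row, write $(a,b)=(x_{i\ftype},x_{i\mtype})$. A suitable $\lambda_i$ exists if and only if the ray from the origin through $(\calP_{i\ftype},\tau\calP_{i\mtype})$ meets the rectangle
\[
[\delta(a),\delta(a+1)]\times[\delta(b),\delta(b+1)].
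\]
This rectangle avoids the origin, since $a+b\geq 1$ and $\delta(1)>0$. The ray meets it exactly when it passes between the upper left and lower right corners, that is, when
\[
\frac{\delta(a)}{\delta(b+1)}\le\frac{\calP_{i\ftype}}{\tau\calP_{i\mtype}}\le\frac{\delta(a+1)}{\delta(b)}.
\]
The left inequality is void if $a=0$, and otherwise it reads $s_i(a)\ge\tau$. The right one is void if $b=0$, and otherwise it reads $s_i(a+1)\le\tau$. So all the row multipliers exist if and only if $\tau$ is a threshold for column $\ftype$.
\end{proof}

The second lemma describes how a cut responds when one party is favored.

\begin{lemma}\label{lem:raise}
Let $a$ be a cut of size $r$ of lists $w$, and let $p\in[n]$. Let $w'$ be new lists such that list $p$ gets no shorter and none of its entries decreases, while every other list gets no longer and none of its entries increases. Suppose that $w'$ has at least $r'\ge r$ entries.
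\begin{enumerate}[label=(\alph*)]
\item There is a cut $a'$ of $w'$ of size $r'$ with $a'_p\ge a_p$.
\item If $r'=r$ and only list $p$ changes, this cut can be chosen with $a'_i\le a_i$ for all $i\ne p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T=\{(i,k):1\le k\le a_i\}$ be the set of the $r$ positions selected by $a$, and let $\tau$ be a threshold of $a$. Sort the positions of $w'$ by non-increasing value, breaking ties first in favor of $T$ and then in favor of smaller $k$. This keeps each list in order, so the first $r'$ positions form a cut $a'$.

In $w'$, the positions of $T$ in list $p$ still have value at least $\tau$, and the positions outside $T$ in the other lists still have value at most $\tau$. Hence, if $a_p\ge1$, only positions of $T$ can precede $(p,a_p)$. It is therefore among the first $r$, which proves (a).

In case (b), all of $T$ is still present and has value at least $\tau$. So a position outside $T$ in a list $i\ne p$ is preceded by all $r$ positions of $T$, and it is not selected.
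\end{proof}

\subsection{Proof of the Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cuts}(b) and~\ref{s:proper}, the set $\calB_\delta(\calI,\calJ)$ is either empty or consists of all the matrices that $\calM_\delta^S$ forms from $\calJ$. If $\calP$ is strictly positive, all scores lie in $(0,\infty)$, so the set is non-empty by~\ref{s:exist} and~\ref{s:proper}. In particular, the two mechanisms coincide on solvable instances. It remains to check the four properties for $\calM^S_\delta$ over $\calW$. The arguments for exactness and scaling will cover $\calM^B_\delta$ as well.

\medskip\noindent{\bf Validity.}
If $\calX(\calI,\gamma)\ne\emptyset$, there is some $\calJ\in\calA_\gamma(\calQ,h)$, and its $h$ scores have a cut of size $\phi_\ftype$ by~\ref{s:exist}. Every allocation returned has party totals in $\calA_\gamma(\calQ,h)$ and type totals $\phi$, so it is feasible.

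\medskip\noindent{\bf Exactness.}
Suppose that $\votes\in\calX(\calI,\gamma)$. Then $\calQ\in\calA_\gamma(\calQ,h)$, so $\calQ$ is a cut of the quotient lists. By~\eqref{eq:strict} we have $q_i(\calQ_i)>q_j(\calQ_j+1)$ for all parties $i,j$ with votes. Thus $\calJ=\calQ$ is the only choice, by~\ref{s:unique}.

The column sums of $\calP$ add up to $h$ and differ by at most one, so they equal $\phi$. For a row $(a,b)$ of $\calP$ we have
\[
s_i(a)=\frac{a/\delta(a)}{b/\delta(b+1)}>1\quad\text{if }a\ge1,
\qquad
s_i(a+1)=\frac{a/\delta(a+1)}{b/\delta(b)}<1\quad\text{if }b\ge1.
\]
These follow from~\eqref{eq:strict} when $a,b\geq 1$, and they are trivial when $a$ or $b$ is zero. So column $\ftype$ of $\calP$ is a proper cut, and by~\ref{s:unique} it is the only cut of its size. Both mechanisms return only $\calE_\calP$, which elects exactly the candidates who have a vote.

\medskip\noindent{\bf Scaling.}
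Multiplying the votes by $\alpha$ multiplies all quotients by $\alpha$, so $\calA_\gamma(\calQ,h)$ is unchanged. The scores, the marginal $\phi$ and the ranking do not change either.

\medskip\noindent{\bf Monotonicity.}
Let $\calG$ be a voting increment of $\calI$ in $c$ with $\calX(\calG,\gamma)\neq\emptyset$, and mark its data with primes. By symmetry, assume that $c\in\calC_p^\ftype$. Let $\calE_x\in\calM^S_\delta(\calI,\gamma)$ come from the party seats $\calJ$.

Only the quotient list of $p$ changes, and it neither shrinks nor decreases. Lemma~\ref{lem:raise} gives a cut $\calJ'$ of size $h$ of the new quotient lists with
\[
\calJ'_p\ge\calJ_p\qquad\text{and}\qquad\calJ'_i\le\calJ_i\quad\text{for }i\ne p.
\]
Since $\calA_\gamma(\calQ',h)$ is non-empty, it contains $\calJ'$, by Lemma~\ref{lem:cuts}(a) and~\ref{s:proper}.

The score~\eqref{eq:score} is non-decreasing in $\calP_{i\ftype}$ and in $\calJ_i$. So the score list of $p$ gets no shorter and does not decrease, while the other score lists get no longer and do not increase. Also $\phi'_\ftype\ge\phi_\ftype$, because only type $\ftype$ gained votes. A second application of Lemma~\ref{lem:raise} gives $\calE_{x'}\in\calM^S_\delta(\calG,\gamma)$ with $x'_{p\ftype}\ge x_{p\ftype}$.

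Finally, a candidate ranked above $c$ in $\calG$ had strictly more votes than $c$ in $\calI$, and so was already ranked above $c$. Hence $\calE_x(c)=1$ implies $\calE_{x'}(c)=1$.
\end{proof}

\section{Consequences for Degenerate Instances}\label{sec:degenerate}

The same description tells us exactly when each step of $\calM^B_\delta$ has a solution. Part (b) below is the two-column case of the existence criterion of Balinski and Demange~\cite{BDalg,BDax}.

\begin{corollary}\label{cor:exist}
Let $\calI$ satisfy the supply condition and let $\delta(1)>0$.
\begin{enumerate}[label=(\alph*)]
\item $\calA_\gamma(\calQ,h)$ is empty if and only if no votes are cast, or $\gamma(1)=0$ and more than $h$ parties have votes.
\item For $\calJ\in\calA_\gamma(\calQ,h)$, the set $\calB_\delta(\calI,\calJ)$ is non-empty if and only if
\[
\sum_{i:\,\calP_{i\mtype}=0}\calJ_i\le\phi_\ftype\qquad\text{and}\qquad\sum_{i:\,\calP_{i\ftype}=0}\calJ_i\le\phi_\mtype.
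\]
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:cuts} with~\ref{s:exist} and~\ref{s:proper}. All quotients are positive, and $q_i(k)$ is infinite exactly when $k=1$ and $\gamma(1)=0$. The two sums in (b) count the infinite scores and the zero scores.
\end{proof}

We close with three examples showing that none of the qualifications in the Introduction can be dropped. All of them satisfy the supply condition.

\medskip\noindent{\bf Exhausted candidates.}
Take $h=2$ and two parties, each with one candidate of each type, and let $\calP$ be the identity matrix. Suppose that both inequalities of~\eqref{eq:biprop} were waived when $x_{it}=|\calC_i^t|$, as in a literal reading of~\cite[Definition 4]{MV}. Then small multipliers would certify the matrix with ones off the diagonal and zeros on it. The two candidates without votes would be elected, contrary to exactness.

\medskip\noindent{\bf Infeasible increments.}
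Take $\gamma(1)=0$, $h=1$ and two parties, only one of which has votes. This instance is feasible. After a candidate of the other party receives a vote, no allocation is feasible, so no valid mechanism has an outcome to offer. By Corollary~\ref{cor:exist}(a) and validity, an increment can destroy feasibility only when $\gamma(1)=0$ and a party receives its first votes. In every other case our monotonicity axiom is the one in~\cite{MV}.

\medskip\noindent{\bf A type without votes.}
Take $h=2$ and one party with two candidates of each type, and let only type $\ftype$ receive votes. Feasible allocations exist, and each of them gives a seat to type $\mtype$. But $\calP_{1\mtype}=0$ rounds only to zero, so $\calM^B_\delta$ returns nothing and is not valid on this instance. The sorting mechanism elects the best ranked candidate of each type.

\end{document}
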